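# A short proof that greedy border patrolling is optimal under concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we revisit the stochastic game of Darlington et al. (2022), in which one patroller defends a border against a group of smugglers. Their main theorem states that, when the penalty for being caught is linear, a greedy algorithm exactly solves the patroller's problem in each step of value iteration. We give a short proof which uses no outside results. Once a suitable constant has been added to the payoffs, the algorithm is seen to maximise every term of the objective separately. The proof covers any concave penalty, real-valued parameters and any rule for breaking ties. Under the same assumptions it also gives a formula for an optimal strategy of the smugglers in the one-step game.

## 1 Introduction

An agency guarding a long border can watch only a few crossings at once. It must vary its patrols in order to deter smuggling, while keeping down the cost of travel. Darlington et al. (2022) model this trade-off as a discounted stochastic game, related to the travelling inspector model of Filar (1985). They compute its value with the iteration of Shapley (1953), each step of which requires a function $G$ to be maximised over the patroller's mixed actions. Their Theorem 1 states that a greedy procedure, their Algorithm 3, does this exactly when the smugglers' cost function is linear. All our references to their work are to the arXiv version.

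Their proof passes through a sequence of discretised problems. An induction matches the algorithm with the procedure of Fox (1966) on each grid, the proximity theorem of Hochbaum (1994) bounds the distance to a continuous optimum, and a limit completes the argument. The grids must contain the breakpoints of $G$, so the argument as written needs these to be rational.

Two classical lines of work offer shorter routes. The first cuts a separable, piecewise linear, concave objective into segments and treats them as the items of a continuous knapsack problem (Dantzig, 1957). Karush (1962) already describes ordering such segments by slope as well known. To use this route, one identifies the algorithm with the knapsack rule, checks that the segments of each term are filled in order, and justifies the rule by an exchange argument or by duality. The second line, which is the closest to ours, uses a Lagrange multiplier: a feasible allocation is optimal if each of its components is optimal at a common price for the resource. See Everett (1963), and the account of Gibbs' lemma in Patriksson (2008).

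Our contribution is to reduce the proof to an observation about signs. Neither the algorithm nor the set of maximisers is affected by adding a constant to the payoffs, so the algorithm's last step may be assumed to have slope zero. It has then never moved downhill and has nothing left to climb. We need no discretisation, auxiliary problem, exchange argument or optimality conditions. The constant is the classical multiplier, and we claim no credit for that idea. What we gain over the usual multiplier argument is that the supporting-line inequalities become plain monotonicity, with full, partly filled and unvisited locations all treated together.

Section 2 sets out the model, and Section 3 contains the whole proof. In Section 4 we read off the smugglers' strategy. Section 5 works through two examples, and Section 6 concludes.

## 2 Model Description

The border consists of the locations $[n]=\{1,\dots,n\}$, and $\Delta([n])$ denotes the set of probability distributions on them. The patroller starts a time step at location $s$ and chooses a location $b$ to defend, paying a movement cost $m_{s,b}$. At the same time, the smugglers choose quantities $\boldsymbol a\in[0,1]^n$ to send. They earn $r_i>0$ per unit at each undefended location $i$, and pay $C(a_b)$ at the defended one. The cost function $C:[0,1]\to\mathbb R_+$ is increasing with $C(0)=0$, and we write $c=C(1)$.

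Fix the state $s$, the discount factor $\gamma$ and any vector $\boldsymbol V\in\mathbb R^n$ of continuation values. Put $w_b=\gamma\boldsymbol V(b)-m_{s,b}$. The *one-step game* is the zero-sum game in which the patroller receives

$$
F(b,\boldsymbol a)=w_b+C(a_b)-\sum_{i\ne b}r_ia_i .
$$

From here on, $w_1,\dots,w_n$ may be any real numbers. By playing $\boldsymbol\pi\in\Delta([n])$, the patroller guarantees herself

$$
G(\boldsymbol\pi)=\min_{\boldsymbol a\in[0,1]^n}\sum_{b=1}^n\pi_bF(b,\boldsymbol a).
$$

Location $b$ is undefended with probability $1-\pi_b$, so the terms of this sum which involve $a_b$ add up to $\pi_bC(a_b)-(1-\pi_b)r_ba_b$. Minimising over each $a_b$ in turn gives

$$
G(\boldsymbol\pi)=\sum_{b=1}^n g_b(\pi_b),\qquad
g_b(x)=w_bx+\min_{a\in[0,1]}\{xC(a)-(1-x)r_ba\}. \tag{1}
$$

These are the functions $G$ and $g_b$ of Darlington et al. (2022), with $s$ and $\boldsymbol V$ suppressed.

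## 3 Finding the Patroller's Strategy

We begin with the shape of $g_b$. The following formula is Lemma 3 of Darlington et al. (2022), which we prove directly.

**Lemma 1.** *If $C$ is concave, then $g_b(x)=w_bx+\min\{0,\,(c+r_b)x-r_b\}$ for $x\in[0,1]$.*

*Proof of Lemma 1.* Concavity gives $C(a)\ge ca$. The expression minimised in (1) is therefore at least $a[(c+r_b)x-r_b]$, with equality at $a=0$ and $a=1$. This lower bound is linear in $a$, so it is smallest at one of those two points. ∎

Thus $g_b$ is concave, with slope $w_b+c+r_b$ up to the breakpoint

$$
p_b=\frac{r_b}{c+r_b},
$$

and slope $w_b$ beyond it. We can now state the algorithm.

> **Algorithm 1: Greedy maximisation of $G$** (Algorithm 3 of Darlington et al., 2022)
>
> **Initialise:** $\hat{\boldsymbol\pi}=(0,\dots,0)$.
>
> **While** $\sum_b\hat\pi_b<1$:
>
> 1. For each $b$, set $x_b=p_b$ if $\hat\pi_b=0$, and $x_b=1-p_b$ otherwise.
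> 2. Give each $b$ the *score* $[g_b(\hat\pi_b+x_b)-g_b(\hat\pi_b)]/x_b$, and choose a location $j$ with the highest score.
> 3. Increase $\hat\pi_j$ by $\min\{x_j,\ 1-\sum_b\hat\pi_b\}$.
>
> **Output:** $\hat{\boldsymbol\pi}$.

The original breaks ties by the lowest index. We allow any choice.

**Theorem 1.** *If $C$ is concave, and in particular if $C$ is linear, then Algorithm 1 stops within $n+1$ iterations and its output $\hat{\boldsymbol\pi}$ maximises $G$ over $\Delta([n])$.*

*Proof of Theorem 1.* A location chosen for a second time takes all the remaining probability. Hence every iteration but the last raises one coordinate from $0$ to its breakpoint, and the algorithm stops in $\Delta([n])$ within $n+1$ iterations. By Lemma 1, the score of $b$ is therefore always the slope of $g_b$ just to the right of the current $\hat\pi_b$, and a step at $b$ stays on the piece with that slope. In particular, scores never increase.

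Adding the same constant to every $w_b$ adds that constant to every score and, since $\sum_b\pi_b=1$, to $G$. This changes neither the choices open to the algorithm nor the maximisers of $G$. We may therefore assume that **the highest score in the last iteration is zero**.

The highest score was then nonnegative in every iteration, so each $g_b$ is nondecreasing on $[0,\hat\pi_b]$. No score was positive in the last iteration, so by concavity each $g_b$ is nonincreasing on $[\hat\pi_b,1]$. Hence $\hat\pi_b$ maximises $g_b$ on $[0,1]$ for every $b$, and $\hat{\boldsymbol\pi}$ maximises the sum $G$. ∎

## 4 Behaviour of the Smugglers

We now turn to the smugglers, whose strategy Darlington et al. (2022) obtain from a linear program. The proof above supplies one explicitly. For related structural results on zero-sum security games with additive utility, see Emadi and Bhattacharya (2020).

**Corollary 1.** *Suppose that $C$ is concave, and let $\lambda$ be the highest score in the last iteration of Algorithm 1. Let $\hat{\boldsymbol\xi}$ be the strategy which, independently at each location $b$, sends one unit with probability*

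$$
q_b=\min\left\{1,\ \frac{\lambda-w_b}{c+r_b}\right\}
$$

*and otherwise sends nothing. Then $(\hat{\boldsymbol\pi},\hat{\boldsymbol\xi})$ is a Nash equilibrium of the one-step game, with value $G(\hat{\boldsymbol\pi})=\lambda-\sum_b r_bq_b$.*

*Proof of Corollary 1.* Adding a constant to every $w_b$ adds it to $F$, $G$ and $\lambda$, and leaves each $q_b$ unchanged. We may again take $\lambda=0$. The score of $b$ is always at least $w_b$, so $w_b\le0$ and $q_b\in[0,1]$. It also follows that $g_b$ attains its maximum at $0$ or at $p_b$. By the proof of Theorem 1,

$$
g_b(\hat\pi_b)=\max\{g_b(0),g_b(p_b)\}=\max\{-r_b,\ w_bp_b\}=-r_bq_b .
$$

Thus $\hat{\boldsymbol\pi}$ guarantees the patroller $G(\hat{\boldsymbol\pi})=-\sum_i r_iq_i$. Against $\hat{\boldsymbol\xi}$ she can obtain no more than this, because for every $b$,

$$
\mathbb E_{\hat{\boldsymbol\xi}}[F(b,\boldsymbol a)]=w_b+(c+r_b)q_b-\sum_{i=1}^n r_iq_i\le-\sum_{i=1}^n r_iq_i .
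$$

Neither player can therefore gain by deviating. ∎

## 5 Examples

We give two examples. The first illustrates the shift of the payoffs, and the second shows the benefit of avoiding a grid.

### 5.1 Example 1: Linear Border With Six Locations

We use the parameters of the first example of Darlington et al. (2022), namely $n=6$, $r_b=1$, $C(a)=4a$ and $m_{i,j}=|i-j|^2$. Take $s=3$ and $\boldsymbol V=\boldsymbol 0$, so that $\boldsymbol w=(-4,-1,0,-1,-4,-9)$ and every $p_b$ equals $1/5$. With ties broken by the lowest index, the algorithm chooses locations $3,2,4,1,5$ with scores $5,4,4,1,1$. Subtracting $\lambda=1$ from every $w_b$ gives the slopes in Table 1.

**Table 1:** Shifted slopes and one-step equilibrium strategies in Example 1

| Location $b$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Slope on $[0,1/5]$ | 0 | 3 | 4 | 3 | 0 | −5 |
| Slope on $[1/5,1]$ | −5 | −2 | −1 | −2 | −5 | −10 |
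| $\hat\pi_b$ | 1/5 | 1/5 | 1/5 | 1/5 | 1/5 | 0 |
| $q_b$ | 1 | 2/5 | 1/5 | 2/5 | 1 | 1 |

In every column, $\hat\pi_b$ is a highest point of the shifted function $g_b$. By Corollary 1, the value of the unshifted one-step game is $1-4=-3$.

### 5.2 Example 2: Two Locations With Irrational Breakpoints

Take $n=2$, $r_1=r_2=1$, $C(a)=\sqrt2\,a$ and $\boldsymbol w=\boldsymbol 0$, so that $p_1=p_2=\sqrt2-1$. With ties broken by the lowest index, the output is $(2-\sqrt2,\ \sqrt2-1)$. This lies on no grid of mesh $1/K$ with $K$ an integer, so it cannot coincide with the solution of any discretised problem. Nor is it the only maximiser, since every $\boldsymbol\pi$ with $\pi_1,\pi_2\ge\sqrt2-1$ attains the maximum $G=0$. The proof of Theorem 1 is unaffected by either feature.

## 6 Conclusion

For a concave cost function, the greedy algorithm of Darlington et al. (2022) is optimal because, after a common shift of the payoffs, it maximises the contribution of each location on its own. The same shift determines the value of the one-step game and an optimal strategy for the smugglers. The argument relies on each step following a single linear piece of $g_b$, and so it does not cover strictly convex cost functions.

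## References

Dantzig, G. B. (1957). Discrete-variable extremum problems. *Operations Research*, 5(2), 266–288.

Darlington, M., Glazebrook, K. D., Leslie, D. S., Shone, R., & Szechtman, R. (2022). A stochastic game framework for patrolling a border. arXiv:2205.10017.

Emadi, H., & Bhattacharya, S. (2020). On the characterization of saddle point equilibrium for security games with additive utility. arXiv:2007.14478.

Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3), 399–417.

Filar, J. A. (1985). Player aggregation in the traveling inspector model. *IEEE Transactions on Automatic Control*, 30(8), 723–729.

Fox, B. (1966). Discrete optimization via marginal analysis. *Management Science*, 13(3), 210–216.

Hochbaum, D. S. (1994). Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research*, 19(2), 390–409.

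Karush, W. (1962). A general algorithm for the optimal distribution of effort. *Management Science*, 9(1), 50–72.

Patriksson, M. (2008). A survey on the continuous nonlinear resource allocation problem. *European Journal of Operational Research*, 185(1), 1–46.

Shapley, L. S. (1953). Stochastic games. *Proceedings of the National Academy of Sciences*, 39(10), 1095–1100.
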